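# The Price of No Regret in Time-Varying Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhao, Luo and Zhou (2022) gave an algorithm for time-varying zero-sum games with simultaneous bounds on individual regret, dynamic Nash equilibrium (NE) regret and duality gap, and asked whether the bounds are tight. We determine the optimal simultaneous guarantee when the equilibrium path length $P$ and the payoff variation $V$ satisfy $\sqrt V\,\mathrm{polylog}\,T\le P\le V\le T$. The optimal individual regret is $\tilde\Theta(\sqrt V)$. Among dynamics that attain it, the optimal dynamic NE-regret is $\tilde\Theta(\sqrt{PV})$ and the optimal duality gap is $\tilde\Theta(\sqrt{TV})$. Thus their first two bounds are jointly optimal, while the third can be improved to $\sqrt{TV}$ and no further. The lower bounds hold for randomized players in $2\times2$ games. Our main construction is an environment that jams the messages one player could send to the other through payoffs. A variant forces duality gap $\Omega(T^{1/4})$ on every dynamic, even when $P$ and $V$ are constant.

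## 1 Introduction

When a zero-sum game changes over time, natural goals can conflict. Cardoso et al. (2019) showed that no-regret players cannot always match the value of the summed game. Zhang et al. (2022) proposed matching the sum of the per-round values instead, and called the error *dynamic NE-regret*. They designed one algorithm that controls this error, the individual regrets and the duality gap. Its bounds depend on the path length $P_T$ of the equilibria and the squared variation $V_T$ of the matrices. Their tightness was left open.

The main term of their dynamic NE-regret bound is $\sqrt{P_TV_T}$. This resembles the optimal dynamic regret of online linear optimization, but the lower bound for that problem does not transfer, because its comparators need not be equilibria. In fact, players who see each matrix after the round can make all three measures $O(1+P_T)$ (Proposition 1). A matching lower bound in fixed dimension must therefore exploit what the players do not see.

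We prove such a bound, in the protocol of Zhang et al. Our main result says that

$$
\text{individual regret}\le \frac{cP}{\log^2V}\quad\Longrightarrow\quad \text{dynamic NE-regret}\ge\frac{c\sqrt{PV}}{\log^{3/2}V}
$$

in the worst case over $2\times2$ games with $P_T\le P$ and $V_T\le V$. For example, take $V=T$ and $P=T^{2/3}$, and require individual regret $\tilde O(\sqrt T)$. The best dynamic NE-regret is then $\tilde\Theta(T^{5/6})$, although $\tilde O(T^{2/3})$ is possible when matrices are revealed.

We also prove lower bounds for the other two measures, and give an algorithm that meets all three.

**Table 1.** Rates for $\sqrt V\,\mathrm{polylog}\,T\le P\le V\le T$, without logarithmic factors. Starred bounds apply to dynamics with individual regret $\tilde O(\sqrt V)$.

| Measure | Zhang et al. | Lower bound | Theorem 5 |
|---|---|---|---|
| Individual regret | $\sqrt V$ | $\sqrt V$ (Theorem 2) | $\sqrt V$ |
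| Dynamic NE-regret | $\sqrt{PV}$ | $\sqrt{PV}\,^*$ (Theorem 3) | $\sqrt{PV}$ |
| Duality gap | $\min\{T^{3/4}V^{1/4},\sqrt{TPV}\}$ | $\sqrt{TV}\,^*$ (Theorem 4) | $\sqrt{TV}$ |

**Techniques.** In our main instance, the column player can learn which row is the equilibrium row. The row player can learn it only from her opponent's play. Frequent large signals cost the column player regret. Rare or faint signals are cheap, and since feedback consists of exact real numbers, they could carry any amount of information. We erase them by drawing the matrix from a law that approximately deconvolves the law of the signal.

Making two messages look alike follows the symmetrization argument for arbitrarily varying channels (Blackwell et al., 1960; Csiszár and Narayan, 1988). Deconvolution by iterated correction is also classical; see Kruijer et al. (2010). The difficulty here is to jam while keeping the equilibrium almost fixed.

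**Related Work.** Anagnostides et al. (2023) showed that optimistic gradient descent with a constant step size has duality gap $O(\sqrt{T(1+P_T+V_T)})$. That tuning does not give the regret bounds of Zhang et al., whereas Theorem 5 obtains all three bounds together. Fiez et al. (2021) and Feng et al. (2023) proved divergence for specific algorithms in periodic games. Vyas and Bullins (2026) extended the impossibility result of Cardoso et al. to strongly convex-concave payoffs.

For a fixed game, Daskalakis et al. (2011) and Tsuchiya (2026) proved algorithm-independent lower bounds. In bandit problems, Qian and Wei (2026) study a conflict between static and dynamic regret, and Bubeck et al. (2020) show that an adaptive adversary can defeat cooperating players who lack shared randomness. We know of no earlier algorithm-independent lower bound for the present protocol that is superlinear in $P_T$ in fixed dimension.

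**Organization.** Section 2 fixes the protocol, and Section 3 the notion of optimality. Section 4 gives the constructions, Section 5 the results, and Section 6 the remaining questions. Full proofs are in the appendices.

## 2 Problem Setup and Notations

In round $t\le T$, the environment picks $A_t\in[-1,1]^{m\times n}$. Not knowing it, the minimizing $x$-player picks $x_t\in\Delta_m$ and the maximizing $y$-player picks $y_t\in\Delta_n$. The former then sees $A_ty_t$, and the latter sees $x_t^\top A_t$.

A *dynamic* is a pair of measurable algorithms. Each maps its own past feedback and a private random seed to a mixed strategy, and the two seeds are independent. The environment knows the algorithms but not the seeds. It sees past strategies and has its own coins. This is the adaptive adversary allowed by Zhang et al.

Writing $\mathrm{val}(A)$ for the minimax value, the performance measures are

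$$
\begin{aligned}
\mathrm{Reg}^x_T&=\max_x\sum_t(x_t-x)^\top A_ty_t,\qquad \mathrm{Reg}^y_T=\max_y\sum_tx_t^\top A_t(y-y_t),\\
\text{DynNE-Reg}_T&=\Big|\sum_t\big(x_t^\top A_ty_t-\mathrm{val}(A_t)\big)\Big|,\\
\text{Dual-Gap}_T&=\sum_t\Big(\max_yx_t^\top A_ty-\min_xx^\top A_ty_t\Big).
\end{aligned}
$$

Let $P_T$ be the least $\ell_1$ path length of a sequence $(x_t^*,y_t^*)$ of equilibria of the games $A_t$. Let $V_T=\sum_{t\ge2}\|A_t-A_{t-1}\|_\infty^2$ and $W_T=\sum_t\|A_t-\bar A\|_\infty$, where $\bar A$ is the average matrix. For every fixed matrix $A$,

$$
V_T\le4\sum_t\|A_t-A\|_\infty^2.\tag{1}
$$

**Notations.** The norm $\|A\|_\infty$ is the largest absolute entry. Unmarked vector norms are Euclidean, and $\Pi$ is Euclidean projection onto a simplex. Upper bounds hide factors polynomial in $m$ and $n$, and tildes hide powers of $\log T$. The constants $c,C>0$ are absolute.

## 3 How to Measure Tightness?

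### 3.1 Worst-case Performance

Fix $T$, budgets $P,V$, and a dynamic, which may know all three numbers. Call a $2\times2$ environment *admissible* if $P_T\le P$ and $V_T\le V$ hold with probability one. Taking suprema over admissible environments, define

$$
\mathsf R=\sup\max\{\mathbb E\,\mathrm{Reg}^x_T,\mathbb E\,\mathrm{Reg}^y_T\},\qquad
\mathsf D=\sup\mathbb E\,\text{DynNE-Reg}_T,\qquad
\mathsf G=\sup\mathbb E\,\text{Dual-Gap}_T.
$$

We have $\mathsf R,\mathsf D\le\mathsf G$ (Zhang et al., Proposition 11). Since their guarantees are simultaneous, we ask how small $\mathsf R$ can be, and how small $\mathsf D$ and $\mathsf G$ can be when $\mathsf R$ is nearly optimal.

### 3.2 A Benchmark with Revealed Matrices

**Proposition 1.** *Suppose both players see $A_t$ after round $t$. Then one dynamic has duality gap $O(1+P_T)$. Another has individual regret $O(\sqrt T)$ and dynamic NE-regret $O(\sqrt T+P_T)$.*

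*Proof.* Sellke (2020) gives a deterministic online rule that picks a point in each of a sequence of convex sets in a $d$-dimensional normed space. Its total movement is at most $O(d)$ times that of the best offline choice with the same starting point. Both players apply it to the equilibrium sets, starting from the uniform strategies. They obtain equilibria $(\hat x_t,\hat y_t)$ of $A_t$ with total movement $O(1+P_T)$.

The gap is $1$-Lipschitz in $\ell_1$, so playing $(\hat x_{t-1},\hat y_{t-1})$ proves the first claim. For the second, the $x$-player runs Hedge over her pure actions and the expert $\hat x_{t-1}$. That expert loses at most $\mathrm{val}(A_t)+\|\hat x_t-\hat x_{t-1}\|_1$ in round $t$. The $y$-player acts symmetrically. ∎

## 4 Proposed Environments and Algorithm

### 4.1 Environments

Write $y_t=(s_t,1-s_t)$. The first two environments share a schedule with $K=\lfloor P/8\rfloor$ blocks of length $L\ge2$. A round of a block is *live* if no earlier round of that block was special. A fresh coin makes each live round *special* with probability $1/L$, and *ordinary* otherwise. All remaining rounds use the zero matrix. Each of the first $KL$ rounds is live with probability at least $(1-1/L)^{L-1}\ge1/3$.

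**Environment I (rare prizes).** Let $L=\lfloor T/K\rfloor$ and $\gamma=\sqrt{V/(8T)}$. With fresh uniform signs $\xi_t$, use

$$
\gamma\xi_t\begin{pmatrix}0&0\\1&-1\end{pmatrix}\ \text{in ordinary rounds},\qquad
\begin{pmatrix}0&0\\-1&-1\end{pmatrix}\ \text{in special rounds}.
$$

To collect the prizes, the $x$-player must stay on a row that is usually far from equilibrium.

**Environment II (jamming).** With $c_0$ from Lemma 8, set

$$
L=\Big\lfloor\frac V{4K}\Big\rfloor,\quad \ell=\lceil2\log_2V\rceil,\quad r=4\sqrt\ell,\quad \sigma=\frac1{2r},\quad \beta=\frac{c_0}\ell,\quad \kappa=\frac{c_0}{\ell^2},\quad b=\frac1{20\sqrt L}.
$$

Label the rows by $\pm1$, and draw a fresh uniform sign $\theta$ for each block. The *view* $H_t$ lists, for every earlier round $j$, the vectors $x_j$ and $A_jy_j$ and whether the round was special.

Let $\nu_t^+$ and $\nu_t^-$ be fixed versions of the conditional law of $s_t$ given $H_t$, under $\theta=+1$ and $\theta=-1$ respectively. They are determined by the dynamic and by the environment's rules for earlier rounds, so the construction is not circular. A live round is *quiet* if both laws have mean at least $1-\kappa$.

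In a quiet ordinary round, draw $(v_t,z_t)$ afresh from the law $\pi^\theta$ that Lemma 8 assigns to $(\nu_t^+,\nu_t^-)$. With rows in the order $(\theta,-\theta)$, use

$$
\sigma\begin{pmatrix}v_t&v_t\\v_t+2\beta z_t&v_t\end{pmatrix}\ \text{in quiet ordinary rounds},\qquad
\begin{pmatrix}1&0\\1&0\end{pmatrix}\ \text{in special rounds}.
$$

Ordinary rounds that are not quiet use the zero matrix.

**Environment III (impersonation).** The parameters are $N\le T$ and $\rho\le1/5$. Draw one uniform sign $\theta$, and run a private copy of the $y$-player's algorithm with an independent seed. Write $s_t^\theta$ for the real player's weight on column 1, $s_t^{-\theta}$ for the copy's, and $e_t=s_t^++s_t^-$.

A fresh coin makes each round *active* with probability $\alpha=N/(6T)$, and *passive* otherwise. For each sign $\vartheta$, with rows in the order $(\vartheta,-\vartheta)$, define

$$
A_t^\vartheta=\rho\begin{pmatrix}s_t^{-\vartheta}&s_t^{-\vartheta}\\1&0\end{pmatrix}\ \text{if active},\qquad
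A_t^\vartheta=-\rho\begin{pmatrix}1+s_t^{-\vartheta}&s_t^{-\vartheta}\\1+s_t^{-\vartheta}&s_t^{-\vartheta}\end{pmatrix}\ \text{if passive}.
$$

The environment plays $A_t^\theta$, which does not depend on the real players' current strategies. After the round, it gives the copy the feedback $x_t^\top A_t^{-\theta}$.

Let $\tau$ be the first round at which

$$
\sum_{t\le\tau}e_t\mathbf 1_{\{t\text{ active}\}}\ge P/8\qquad\text{or}\qquad\sum_{t\le\tau}\big(e_t+\mathbf 1_{\{t\text{ active}\}}\big)\ge N,\tag{2}
$$

with $\tau=T$ if there is none. After $\tau$, use the matrix $A^\circ$ whose rows both equal $(-\rho,0)$.

### 4.2 Algorithm

We keep the two-layer design and the stability correction of Zhang et al. and Zhao et al. (2024), and add one base-learner. Its advice is a gradient step from the player's own current strategy. The resulting circularity is resolved by a fixed point, as in $\Phi$-regret minimization (Gordon et al., 2008).

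Optimistic gradient descent (OGD), with losses $g_t$, predictions $\hat g_t$ and step sizes $\eta_t$, plays $w_t=\Pi(\hat w_t-\eta_t\hat g_t)$ and updates $\hat w_{t+1}=\Pi(\hat w_t-\eta_tg_t)$.

For the $x$-player, put $g_t=A_ty_t$, $g_0=0$ and $J=\lceil\log_2T\rceil+2$. The $y$-player does the same with losses $-A_t^\top x_t$.

1. Base-learner $i\in\{2,\dots,J\}$ runs OGD with prediction $g_{t-1}$ and step size $2^{-i}$, and outputs $x_{t,i}$.
2. The meta-algorithm runs OGD on $\Delta_J$ with step size $\min\{\frac1{4J},(1+\sum_{j<t}\|g_j-g_{j-1}\|^2)^{-1/2}\}$. Its loss on coordinate $i$ is $\langle g_t,x_{t,i}\rangle+\|x_{t,i}-x_{t-1,i}\|^2$, with the last term omitted at $t=1$. Its prediction replaces $g_t$ by $g_{t-1}$. With its output $p_t$, the player plays $x_t=\sum_ip_{t,i}x_{t,i}$.
3. Base-learner 1 outputs a point satisfying $x_{t,1}=\Pi(x_t-g_{t-1})$.

Since $x_t$ depends continuously on $x_{t,1}$, Brouwer's theorem provides the point in step 3.

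## 5 Theoretical Guarantees and Analysis

### 5.1 Lower Bounds and a Matching Guarantee

Theorems 2–4 hold for every dynamic whenever $C\le P\le V\le T$.

**Theorem 2 (Individual Regret).** $\mathsf R\ge c\min\{P,\sqrt V\}$.

The next theorem is our main result.

**Theorem 3 (Dynamic NE-Regret).** *If $\mathsf R\le cP/\log^2V$, then $\mathsf D\ge c\sqrt{PV}/\log^{3/2}V$.*

The two goals do conflict in Environment II: always playing column 2 gives dynamic NE-regret at most $P/8$ there.

**Theorem 4 (Duality Gap).** *If $\mathsf R\le cP$, then $\mathsf G\ge c\sqrt{TV}$.*

Theorems 2 and 4 remain true when past matrices are revealed. By Proposition 1, Theorem 3 does not.

**Theorem 5 (Upper Bound).** *Let $Q=1+V_T+\min\{P_T,W_T\}$. On every sequence of $m\times n$ games, the dynamic of Section 4.2 satisfies*

$$
\begin{aligned}
\max\{\mathrm{Reg}_T^x,\mathrm{Reg}_T^y\}&=\tilde O(\sqrt Q),\\
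\text{DynNE-Reg}_T&=\tilde O\big(\min\{\sqrt{(1+V_T)(1+P_T)}+P_T,\ 1+W_T\}\big),\\
\text{Dual-Gap}_T&=\tilde O(\sqrt{TQ}).
\end{aligned}
$$

This keeps both regret bounds of Zhang et al. and improves both of their gap bounds. Combining the four theorems gives Table 1.

**Corollary 6.** *Fix $k\ge0$, let $T$ be sufficiently large, and suppose $0<\sqrt V\log^{k+3}T\le P\le V\le T$. Every dynamic has $\mathsf R=\Omega(\sqrt V)$. Every dynamic with $\mathsf R\le\sqrt V\log^kT$ has $\mathsf D=\tilde\Omega(\sqrt{PV})$ and $\mathsf G=\Omega(\sqrt{TV})$. One dynamic, which knows neither $P$ nor $V$, attains all three rates up to logarithmic factors.*

The last theorem also applies to small $P$, and yields a bound with no assumption on regret.

**Theorem 7 (Slowly Moving Equilibria).** *Let $16\le P\le T$, $V>0$, $\sqrt{TP}\le N\le T$ and $\gamma=\min\{1,\sqrt{V/N}\}$. Every dynamic satisfies*

$$
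\min\{\mathsf R,\mathsf D\}\ge\frac{\gamma TP}{180N}\qquad\text{or}\qquad\mathsf G\ge\frac{\gamma N}{180}.
$$

*In particular, $\mathsf G\ge\frac1{180}\min\{\sqrt{TP},\sqrt V(TP)^{1/4}\}$.*

For $P=V=16$, the gap is therefore $\Omega(T^{1/4})$. With revealed matrices it is $O(1)$.

### 5.2 Key Ideas for Analysis

In Environment II, special rounds keep the $y$-player near column 1. There she earns more than the game value for as long as the $x$-player does not know $\theta$. The $x$-player sees $\sigma v_t$ on row $\theta$ and $\sigma(v_t+2\beta s_tz_t)$ on the other row. Only the second entry responds to $s_t$, which could identify the row. The following lemma removes this asymmetry.

**Lemma 8 (Masking).** *There is an absolute $c_0\in(0,1/4)$ with the following property. Let $\ell\ge2$ be an integer, $r=4\sqrt\ell$, $\beta=c_0/\ell$ and $b\in[0,1]$. Let $\nu^+,\nu^-$ be laws on $[0,1]$ with means at least $1-c_0/\ell^2$.*

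*Then there are a law $\lambda$ on $[0,1]$ with $\lambda(\{1\})\ge1/2$, and laws $\pi^+,\pi^-$ on $[-r,r]^2$, such that for both signs $\theta$,*

$$
d_{\mathrm{TV}}\big((v,sz),\ (Z_0-\beta aZ,\ aZ)\big)\le2^{-\ell}.
$$

*Here $(v,z)\sim\pi^\theta$, $s\sim\nu^\theta$, $a\sim\lambda$, $Z_0\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(b,1)$ are independent. The three laws depend measurably on $(\nu^+,\nu^-)$.*

The same $\lambda$ serves both signs. In the fixed row order $(+1,-1)$, the feedback is therefore close in law to

$$
\sigma\big(Z_0-\beta a\theta Z,\ Z_0+\beta a\theta Z\big).\tag{3}
$$

This depends on $\theta$ only through the mean $\theta b$ of $\theta Z$. A bias of order $L^{-1/2}$ cannot be detected reliably within a block. Yet it adds $\tilde\Omega(\sqrt L)$ to the payoff in each block, for a total of $\tilde\Omega(K\sqrt L)=\tilde\Omega(\sqrt{PV})$.

## 6 Discussions and Future Directions

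Our bounds match in the range of Corollary 6, and we do not determine the optimal triple for $P<\sqrt V$ or $P>V$. We also do not know whether another construction removes the regret hypothesis from Theorem 3.

Theorems 3 and 7 use an adaptive environment and independent seeds. Against deterministic dynamics, including that of Zhang et al., the environment can simulate the play beforehand and so be oblivious. Players with a shared secret seed may be able to do better. Finally, we make no claim about the running time of the fixed-point step in Section 4.2.

## A Proofs for Section 5

### A.1 Proof of Theorems 2 and 4 (Individual Regret and Duality Gap)

Use Environment I, where $K\ge P/16$ and $T/2\le KL\le T$. The uniform column strategy forms an equilibrium with row 2 in special rounds, and with row 1 otherwise. Hence $P_T\le4K\le P$. By (1), $V_T\le4(K+\gamma^2T)\le V$.

Let $w_t$ be the weight on row 2, and $U=\mathbb E\sum_{t\text{ live}}w_t$. Against row 2, ordinary rounds contribute zero expected regret, and a special round contributes $1-w_t$. Thus

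$$
\mathsf R\ge K/3-U/L.
$$

Suppose $\mathsf R\le P/96\le K/6$. Then $U\ge T/12$, so $\mathbb E\sum_{t\text{ ordinary}}w_t\ge T/24$. An ordinary round has value zero and gap at least $\gamma w_t$. Hence $\mathsf G\ge\gamma T/24$, which proves Theorem 4.

Under the same supposition, let $M=\sum_{t\text{ ordinary}}\xi_tw_t$. The $y$-player's reward in ordinary rounds has mean zero, and her columns tie in all other rounds. So $\mathbb E\,\mathrm{Reg}^y_T=\gamma\,\mathbb E|M|$.

By Cauchy–Schwarz, $\mathbb EM^2=\mathbb E\sum_{t\text{ ordinary}}w_t^2\ge T/576$. The increments of $M$ are conditionally symmetric and bounded by one, so $\mathbb EM^4\le3T^2$. Hölder's inequality gives

$$
\mathbb E|M|\ge(\mathbb EM^2)^{3/2}/(\mathbb EM^4)^{1/2}=\Omega(\sqrt T).
$$

Therefore $\mathsf R>P/96$ or $\mathsf R=\Omega(\sqrt V)$, which proves Theorem 2. ∎

### A.2 Proof of Theorem 3 (Dynamic NE-Regret)

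Use Environment II. We have $K\ge P/16$, $L\ge2$ and $V/8\le KL\le V/4$. Put $\delta=2^{-\ell}\le V^{-2}$.

**Admissibility.** Entries lie in $[-1,1]$, so (1) gives $V_T\le4KL\le V$. Row $\theta$ forms an equilibrium with column 1 in special rounds, and with column 2 otherwise. This path has length at most $6K\le P$.

**Conditional independence.** Treat the $x$-player as one party, and the environment together with the $y$-player as another. Their seeds are independent, and $H_t$ is the transcript of their interaction. Each message is a function of the preceding transcript and one party's seed. Conditioning on it therefore preserves independence of the seeds.

By induction, $x_t$ is independent of $(\theta,s_t)$ given $H_t$. Consequently, given $(H_t,\theta)$, the variables $x_t$, $s_t$, $(v_t,z_t)$ and the special-round coin are mutually independent.

**The sign stays hidden.** Fix a block. Let $\tilde H_t=H_t$ if round $t$ is live, and let $\tilde H_t$ be an absorbing symbol otherwise. Under each sign this is a Markov chain. The initial laws agree, since $\theta$ is fresh. The transitions differ only in the feedback of quiet ordinary rounds.

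Replace that feedback by an exact sample from (3). By Lemma 8, this changes the law of each chain by at most $L\delta$ in total variation. By data processing, the KL divergence between the two modified transitions from any view is at most

$$
\mathrm{KL}\big(\mathcal N(b,1)\,\|\,\mathcal N(-b,1)\big)=2b^2.
$$

By the chain rule and Pinsker's inequality, the original laws of $\tilde H_t$ under the two signs are within total variation $b\sqrt L+2L\delta\le1/12$.

Let $\mu_t$ be the minimum of these two laws, restricted to live views. Let $q_t$ and $n_t$ be its masses on quiet and non-quiet views. A round is live with probability at least $1/3$ under either sign, so

$$
q_t+n_t\ge1/4\qquad(t\le KL).\tag{4}
$$

**The bias.** Fix a quiet view and a sign. We have $\mathbb E[aZ]\ge b/2$, $\mathbb E(aZ)^2\le2$ and $|s_tz_t|\le r$. Couple $s_tz_t$ with $aZ$ so that they differ with probability at most $\delta$. For $V\ge C$, this gives

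$$
\mathbb E[s_tz_t\mid H_t,\theta]\ge b/2-r\delta-\sqrt{2\delta}\ge b/4.\tag{5}
$$

By conditional independence, $\mathbb E[z_t\mid H_t,\theta]>0$ as well.

**Non-quiet rounds cost regret.** Let $w_t$ be the weight on row $-\theta$. Against column 1, the $y$-player's regret in a quiet ordinary round is $2\sigma\beta w_t(1-s_t)z_t$, which has nonnegative mean. In a special round it is $1-s_t$. At a non-quiet view, the conditional mean of $1-s_t$ exceeds $\kappa$ under at least one sign. Hence

$$
\mathsf R\ \ge\ X:=\mathbb E\sum_{t\text{ special}}(1-s_t)\ \ge\ \frac\kappa{2L}\sum_tn_t.\tag{6}
$$

**Quiet rounds cost dynamic NE-regret.** Payoff minus value equals $2\sigma\beta w_ts_tz_t$ in quiet ordinary rounds, $s_t-1$ in special rounds, and zero otherwise. At any view, the conditional means of $w_t$ under the two signs sum to one, because the conditional law of $x_t$ is the same. Thus $\mathbb E[w_t\mathbf 1_{\{t\text{ quiet}\}}]\ge q_t/2$. A live round is ordinary with probability at least $1/2$, so (5) gives

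$$
\mathsf D\ge\frac{\sigma\beta b}8\sum_tq_t-X.\tag{7}
$$

For small $c$, the hypothesis of the theorem implies $\mathsf R\le\kappa K/16$. Then (6) gives $\sum_tn_t\le KL/8$, and (4) gives $\sum_tq_t\ge KL/8$. By (6) and (7),

$$
\mathsf D\ge\frac{\sigma\beta K\sqrt L}{1280}-\mathsf R.
$$

Here $K\sqrt L\ge\sqrt{PV/128}$ and $\sigma\beta=c_0/(8\ell^{3/2})$. Since $P\le V$, the term $\mathsf R\le cP/\log^2V$ is at most half of the first term when $c$ is small enough. ∎

### A.3 Proof of Theorem 5 (Upper Bound)

We use two standard inequalities. First, OGD on a simplex with non-increasing step sizes satisfies

$$
\sum_t\langle g_t,w_t-u_t\rangle\le\frac{1+2P^u}{\eta_T}+\sum_t\eta_t\|g_t-\hat g_t\|^2-\frac1{4\eta_1}\sum_{t\ge2}\|w_t-w_{t-1}\|^2\tag{8}
$$

for all predictions and all comparators $u_t$ with $\ell_1$ path length $P^u$. This is Theorem 12 of Zhang et al. with the Euclidean regularizer, after telescoping. Second, for $a_t\ge0$, their Lemma 23 states

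$$
\sum_t\frac{a_t}{\sqrt{1+\sum_{j<t}a_j}}\le4\sqrt{1+\sum_ta_t}+\max_ta_t.
$$

**Stability and the two regrets.** This part follows the analysis of Zhang et al. Put

$$
\Gamma_x=1+\sum_t\|g_t-g_{t-1}\|^2,\qquad S_x=\sum_{t\ge2}\|x_t-x_{t-1}\|^2,
$$

and define $\Gamma_y,S_y$ likewise. The meta-algorithm's squared prediction error is at most $J\|g_t-g_{t-1}\|^2$. Also,

$$
\tfrac12\|x_t-x_{t-1}\|^2\le\sum_ip_{t,i}\|x_{t,i}-x_{t-1,i}\|^2+J\|p_t-p_{t-1}\|^2.
$$

Applying the two standard inequalities to the meta-algorithm gives, for every $i$,

$$
\sum_t\langle g_t,x_t-x_{t,i}\rangle\le\tilde O(\sqrt{\Gamma_x})+\sum_{t\ge2}\|x_{t,i}-x_{t-1,i}\|^2-S_x/2.\tag{9}
$$

For $i\ge2$, the negative term in that base-learner's bound (8) cancels the middle term. Choosing the best step size in the grid gives

$$
\sum_t\langle g_t,x_t-u_t\rangle\le\tilde O\big(\sqrt{(1+P^u)\Gamma_x}+P^u\big)-S_x/2.\tag{10}
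$$

Let $S=S_x+S_y$, so that $\Gamma_x+\Gamma_y=O(1+V_T+S)$. Add (10) for the two players. The left side is nonnegative against the shortest equilibrium path, and at least $-2W_T$ against a fixed equilibrium of $\bar A$. Therefore

$$
S\le\tilde O\Big(\min\big\{\sqrt{(1+P_T)(1+V_T+S)}+P_T,\ \sqrt{1+V_T+S}+W_T\big\}\Big).
$$

It follows that $S,\Gamma_x,\Gamma_y=\tilde O(Q)$.

Now (10) with a fixed comparator gives the individual regret bound. Dynamic NE-regret is at most the larger of the players' regrets against the equilibrium path. It is also at most the larger individual regret plus $2W_T$ (Zhang et al., Lemma 17). Since $V_T=O(W_T)$, these two facts give the second bound.

**Duality gap.** Let $u_t=x_{t,1}$ and $d_t=x_t-u_t$. Projection is nonexpansive, so $\sum_{t\ge2}\|u_t-u_{t-1}\|^2\le2S_x+2\Gamma_x$. Thus (9) gives $\sum_t\langle g_t,d_t\rangle\le\tilde O(Q)$.

The optimality condition for the projection is

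$$
\langle g_{t-1},u_t-x\rangle\le\langle d_t,u_t-x\rangle\qquad(x\in\Delta_m).
$$

Taking $x=x_t$ gives $\langle g_{t-1},d_t\rangle\ge\|d_t\|^2$. Hence $\langle g_t,d_t\rangle\ge\frac12\|d_t\|^2-\frac12\|g_t-g_{t-1}\|^2$, and $\sum_t\|d_t\|^2=\tilde O(Q)$.

For arbitrary $x$, the same condition gives

$$
\langle g_t,x_t-x\rangle\le\langle g_t,d_t\rangle+\sqrt2\big(\|d_t\|+\|g_t-g_{t-1}\|\big).
$$

Maximize over $x$, sum over $t$, apply Cauchy–Schwarz, and add the corresponding bound for the $y$-player. The duality gap is $\tilde O(Q+\sqrt{TQ})$, and $Q=O(T)$. ∎

### A.4 Proof of Theorem 7 (Slowly Moving Equilibria)

Use Environment III with $\rho=\gamma/5$. Note that $N\ge16$.

**Admissibility.** Row $\theta$ forms an equilibrium with $(s_t^{-\theta},1-s_t^{-\theta})$ in active rounds up to $\tau$, and with column 2 otherwise. Thus $P_T\le4(P/8+2)\le P$. Up to $\tau$, the quantity $\|A_t-A^\circ\|_\infty^2$ is at most $4\rho^2$ in active rounds and $\rho^2e_t$ in passive rounds. By (1) and (2), $V_T\le16\rho^2(N+3)\le V$.

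**Symmetry.** In the row order $(+1,-1)$, the $x$-player sees $\rho(s_t^-,s_t^+)$ in active rounds and $-\rho(e_t,e_t)$ in passive rounds. The algorithm producing $s_t^\vartheta$ receives $x_t^\top A_t^\vartheta$, whether it is the real player or the copy. So, up to $\tau$, the joint process of $x_t,s_t^+,s_t^-$ and the round types is independent of $\theta$.

Let $E=\mathbb E\sum_{t\le\tau}e_t$. Then $\mathbb E\sum_{t\le\tau}s_t^\theta=E/2$.

**Signalling is costly.** Consider the $y$-player's regret against column 2, and the difference value minus payoff. Each equals $\rho s_t^\theta$ in passive rounds, is at least $-\rho s_t^\theta$ in active rounds, and is nonnegative after $\tau$. Since $\alpha\le1/6$,

$$
\min\{\mathsf R,\mathsf D\}\ge\rho(1-2\alpha)E/2\ge\rho E/3.
$$

If $E\ge TP/(12N)$, this is the first alternative.

**Silence is costly.** Otherwise $E<TP/(12N)\le N/12$. By Markov's inequality, the two events in (2) have probabilities at most $8\alpha E/P\le1/9$ and $(E+\alpha T)/N\le1/4$. Hence $\mathbb E\tau\ge T/2$.

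In an active round, column 1 earns $\rho w_t(1-s_t^{-\theta})$ more than the value, where $w_t$ is the weight on row $-\theta$. This is a lower bound on the gap. Its average over $\theta$ is at least $\rho(1-e_t)/2$. Therefore

$$
\mathsf G\ge\frac{\rho\alpha}2(\mathbb E\tau-E)\ge\frac{\rho N}{30},
$$

which gives the second alternative. The last claim follows by taking $N=\sqrt{TP}$ and using $\mathsf R,\mathsf D\le\mathsf G$. ∎

## B Proof of the Key Lemma

We prove Lemma 8 by inverting multiplication by $s$ with a truncated Neumann series. The law $\lambda$ is chosen so that the series is a nonnegative measure.

For $s\in[0,1]$, let $\Phi_s$ push measures forward under $(v,z)\mapsto(v,sz)$. For a finite measure $\mu$ on $[0,1]$, put $\Phi_\mu=\int\Phi_s\,\mu(ds)$. These operators commute, and $\Phi_\mu\Phi_{\mu'}=\Phi_{\mu*\mu'}$, where $*$ is multiplicative convolution. We identify densities with measures. For a signed measure, $|\cdot|$ is its variation measure and $\|\cdot\|$ is the mass of that measure.

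Let $\varphi$ be the standard normal density, and put

$$
f_a(v,z)=\varphi(v+\beta az)\,\varphi(z-b),\qquad B=[-r,r]^2,\qquad \bar f=\mathbf 1_Bf_0.
$$

The target law is $F=\int\Phi_af_a\,\lambda(da)$.

If $|Z_0|$ and $|Z-b|$ are at most $3\sqrt\ell$, then $(Z_0-\beta aZ,sZ)\in B$ for all $a,s\in[0,1]$. So every $\Phi_sf_a$ has mass at most $\delta_0=4e^{-9\ell/2}$ outside $B$.

**Step 1: factors close to one.** Fix $(v,z)\in B$ and $a\in[0,1]$. The function $\psi(\zeta)=e^\zeta f_a(v,e^\zeta z)$ is entire. For real $\zeta\ge0$, it is the density of $\Phi_{e^{-\zeta}}f_a$ at $(v,z)$. We have

$$
\frac{\psi(\zeta)}{f_0(v,z)}=\exp\Big(\zeta-\beta avze^\zeta-\tfrac12\beta^2a^2z^2e^{2\zeta}-\tfrac12z^2(e^{2\zeta}-1)+bz(e^\zeta-1)\Big).
$$

For $|\zeta|\le1$, the exponent has modulus $O(\ell(|\zeta|+\beta))$. Choose an absolute $c_1\in(0,1/4)$ so that this modulus is at most $1/2$ whenever $|\zeta|\le2c_1/\ell$ and $\beta\le c_1/\ell$. Then $|\psi|\le2f_0(v,z)$ on that disc. Taking $\zeta=0$ also gives $f_a\ge f_0/2$ on $B$.

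Set $\epsilon=1/60$, $h=\epsilon c_1/\ell^2$ and $c_0=\epsilon^2c_1/2$. Call $s$ *near* if $s\ge e^{-h}$, and *far* otherwise.

Let $s_1,\dots,s_k$ be near, with $k\le\ell$. The density of $\prod_i(I-\Phi_{s_i})f_a$ at $(v,z)$ is a $k$-fold finite difference of $\psi$ with steps at most $h$. Its modulus is at most $h^k\max_{[0,kh]}|\psi^{(k)}|$. Since $kh\le c_1/\ell$, Cauchy's estimate with radius $c_1/\ell$ gives

$$
\Big|\mathbf 1_B\prod_{i\le k}(I-\Phi_{s_i})f_a\Big|\le2\,k!\,(h\ell/c_1)^k\bar f\le2\epsilon^k\bar f.\tag{11}
$$

**Step 2: the common scale law.** By Markov's inequality,

$$
\nu^\theta(\text{far})\le\frac{c_0/\ell^2}{1-e^{-h}}\le\frac{2c_0}{h\ell^2}=\epsilon.
$$

With $\delta_1$ the unit mass at $1$, define

$$
M^\theta=\big(\epsilon\,\nu^\theta(\text{near})+\nu^\theta(\text{far})\big)\delta_1+\nu^\theta|_{\text{far}}.
$$

Each $M^\theta$ has mass at most $3\epsilon$, so $5(M^++M^-)$ has mass at most $1/2$. Let $\lambda$ be the normalization of

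$$
\sum_{j\ge0}\big(5(M^++M^-)\big)^{*j}.
$$

This sum has mass at most $2$, and its first term is $\delta_1$. Hence

$$
\lambda(\{1\})\ge1/2,\qquad M^\theta*\lambda\le\lambda/5\quad\text{for both signs}.\tag{12}
$$

**Step 3: the series is nonnegative.** Fix $\theta$ and write $\mathcal K=\Phi_{\nu^\theta}$. For $0\le j\le\ell$, draw $a\sim\lambda$ and $s_1,\dots,s_j\sim\nu^\theta$ independently, and define

$$
\pi_j=\mathbb E\Big[\Phi_a\prod_{i:\,s_i\text{ far}}(I-\Phi_{s_i})\Big(\mathbf 1_B\prod_{i:\,s_i\text{ near}}(I-\Phi_{s_i})f_a\Big)\Big].
$$

This signed measure is supported on $B$. Without the factor $\mathbf 1_B$, it would equal $(I-\mathcal K)^jF$. If $k$ factors are near, the restriction to $B$ removes variation at most $2^k\delta_0$, and each far factor at most doubles this error. Thus

$$
\|\pi_j-(I-\mathcal K)^jF\|\le2^j\delta_0.\tag{13}
$$

Bound the near factors by (11), and each far factor by $I+\Phi_{s_i}$. Independence and (12) give

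$$
|\pi_j|\le2\,\Phi_\lambda(\Phi_{M^\theta})^j\bar f\le2\cdot5^{-j}\,\Phi_\lambda\bar f.\tag{14}
$$

On the other hand, $f_a\ge f_0/2$ on $B$ gives $\pi_0\ge\frac12\Phi_\lambda\bar f$. Since $\sum_{j\ge1}2\cdot5^{-j}=1/2$, the measure $\pi=\sum_{j=0}^{\ell-1}\pi_j$ is nonnegative.

**Step 4: the error.** We have $\mathcal K\sum_{j<\ell}(I-\mathcal K)^j=I-(I-\mathcal K)^\ell$, and $\mathcal K$ does not increase variation. By (13) and (14), for $\ell\ge2$,

$$
\|\mathcal K\pi-F\|\le\|\pi_\ell\|+\sum_{j=0}^{\ell}2^j\delta_0\le2\cdot5^{-\ell}+2^{\ell+1}\delta_0\le2^{-\ell}.
$$

Because $\mathcal K$ preserves total mass, the mass of $\pi$ is within $2^{-\ell}$ of one. Put $\pi^\theta=\pi/\|\pi\|$. Then $\|\mathcal K\pi^\theta-F\|\le2\cdot2^{-\ell}$, which is the required total variation bound. Every step uses only integrals, countable sums and normalizations, so the construction is measurable in $(\nu^+,\nu^-)$. ∎
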